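# Random proof search for polarized logic: universality with negative atoms, computability for minimal logic with positive atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Espírito Santo, Matthes and Pinto describe the runs of proof search in the focused calculus LJP as possibly infinite trees, called solutions, and decide whether some or all solutions of a sequent are finite. We ask how *likely* a solution is to be finite. Every choice is made uniformly among the alternatives that have a solution, and each variable of the context counts as a separate alternative. The answer depends on the polarity of the atoms.

With negative atoms, the search is universal. There is one implicational sequent such that, merely by duplicating some of its hypotheses, one obtains as success probabilities exactly the left-c.e. reals in $(0,1]$. Hence the success probability cannot be approximated, and almost-sure success is $\Pi^0_2$-complete. For sequents without negative atoms and without falsity, the success probability is computable and almost-sure success is decidable. In particular, on formulas of minimal propositional logic, almost-sure success is $\Pi^0_2$-complete for backward chaining (LJT) and decidable for forward chaining (LJQ).

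## 1 Introduction and Motivation

Coinductive proof search [5] studies the process of searching for a proof together with everything that the process can produce. A run that never gets stuck is a *solution*, and a proof is a solution that happens to be finite. For the polarized intuitionistic calculus LJP, Espírito Santo, Matthes and Pinto decide whether a sequent has a finite solution and whether it has an infinite one. Their embeddings carry these results to the backward-chaining calculus LJT and to the forward-chaining calculus LJQ.

Often both answers are yes, as for the type of the Church numerals. The two tests then say little about what happens when the search is run. The question between them is whether the search succeeds almost surely and, if not, with what probability. Under the Curry–Howard correspondence, this is the termination problem for type-directed random generation of normal $\lambda$-terms. Such generation, with a size bound added, is used to test compilers [12].

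One expects a tame answer. Propositional provability is in PSPACE [14], and only finitely many sequents occur in a search if contexts are read as sets of formulas. But a context also records how many variables have each type, and these numbers grow during the search. This is the phenomenon called *decontraction* in [5]. It does no harm to the decision problems studied there. We show that, for random search, it provides the power of a Turing machine.

Write $p(\sigma)$ for the probability that uniform random search for $\sigma$ produces a proof (Definition 2.1). We prove two results.

- **Negative atoms (Theorem 3.1).** There are fixed lists $\Gamma,\Delta$ of implicational formulas and an atom $q$ with the following property. Under the negative polarization, the numbers $p(\Gamma,\Delta^m\vdash q)$, for $m\ge1$, are exactly the left-c.e. reals in $(0,1]$. Here $\Delta^m$ consists of $m$ copies of $\Delta$. Chaitin's $\Omega$ is one of these numbers.
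- **Positive atoms (Theorem 4.1).** For sequents of LJP without negative atoms and without falsity, $p(\sigma)$ can be computed to any precision, and it is decidable whether $p(\sigma)=1$.

The polarity of the atoms is known to select forward or backward chaining without affecting provability [3, 10]. Our theorems show that, on the same formulas, it also separates a decidable question about the search from a $\Pi^0_2$-complete one.

**The difficulties.** Intuitionistic search never discards a hypothesis, so its counters can be neither decremented nor tested for zero. We store an integer in the ratio between the logarithms of two multiplicities. Such a simulation sometimes makes mistakes. To obtain a prescribed probability exactly, the simulated machine calculates the effect of its own mistakes and compensates for them.

With positive atoms the search still has infinitely many states, and its success probability can be transcendental. What helps there is that the applicability of a hypothesis does not depend on the goal.

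**Plan of the paper.** Section 2 recalls LJP and defines random search. Section 3 treats negative atoms and Section 4 positive atoms. Section 5 draws the consequences for LJT and LJQ. Section 6 discusses related work and the cases left open. Two probabilistic estimates are proved in the appendix.

## 2 Background on the system LJP and random search

**Formulas.** Negative, positive, left and right formulas are given by
$$N::=a^-\mid{\uparrow}P\mid P\supset N\mid N\wedge N,\qquad P,Q::=a^+\mid{\downarrow}N\mid\bot\mid P\vee P,$$
$$L::=a^+\mid N,\qquad R::=a^-\mid P.$$
The letter $A$ ranges over all formulas. Put ${\Downarrow}a^+=a^+$ and ${\Downarrow}N={\downarrow}N$. A context $\Gamma$ assigns left formulas to finitely many variables. Its *support* is the set of formulas that it assigns.

**Proof system.** These are the rules of LJP [5], without proof terms.

| Conclusion | Premises |
|---|---|
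| $\Gamma\vdash[a^+]$ | none; one instance for each $x:a^+$ in $\Gamma$ |
| $\Gamma\vdash[{\downarrow}N]$ | $\Gamma\Rightarrow N$ |
| $\Gamma\vdash[P_1\vee P_2]$ | $\Gamma\vdash[P_i]$; one instance for each $i$ |
| $\Gamma[a^-]\vdash a^-$ | none |
| $\Gamma[{\uparrow}P]\vdash R$ | $\Gamma\mid P\Rightarrow R$ |
| $\Gamma[P\supset N]\vdash R$ | $\Gamma\vdash[P]$ and $\Gamma[N]\vdash R$ |
| $\Gamma[N_1\wedge N_2]\vdash R$ | $\Gamma[N_i]\vdash R$; one instance for each $i$ |
| $\Gamma\Rightarrow a^-$ | $\Gamma\vdash a^-$ |
| $\Gamma\Rightarrow{\uparrow}P$ | $\Gamma\vdash P$ |
| $\Gamma\Rightarrow P\supset N$ | $\Gamma\mid P\Rightarrow N$ |
| $\Gamma\Rightarrow N_1\wedge N_2$ | $\Gamma\Rightarrow N_1$ and $\Gamma\Rightarrow N_2$ |
| $\Gamma\mid{\Downarrow}L\Rightarrow A$ | $\Gamma,x:L\vdash A$, with $x$ fresh |
| $\Gamma\mid\bot\Rightarrow A$ | none |
| $\Gamma\mid P_1\vee P_2\Rightarrow A$ | $\Gamma\mid P_1\Rightarrow A$ and $\Gamma\mid P_2\Rightarrow A$ |
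| $\Gamma\vdash N$, with $N$ not an atom | $\Gamma\Rightarrow N$ |
| $\Gamma\vdash P$ | $\Gamma\vdash[P]$ (*right selection*) |
| $\Gamma\vdash R$ | $\Gamma[N]\vdash R$; one instance for each $x:N$ in $\Gamma$ (*selection of $x$*) |

A *solution* of a sequent is a possibly infinite tree of rule instances with that sequent at the root. Every infinite branch selects variables infinitely often, so the parity condition of [5] holds automatically [5, Appendix A.1]. A sequent is *solvable* if it has a solution, and *inhabited* if it has a finite one.

Both properties are decidable [5, Section 4.4]. Both depend on the context only through its support, and both persist when the support grows. To see this, replace each variable in a solution by a variable of the same type.

**Random search.** Call a sequent *viable* if it is solvable. All our statements and proofs also hold if "viable" is read throughout as "inhabited". Under either reading, a sequent is viable exactly when it is the conclusion of a rule instance whose premises are all viable.

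**Definition 2.1 (Success probability).** At a viable sequent, *random search* chooses uniformly among the rule instances with that conclusion whose premises are all viable. It continues independently at each premise, and so produces a random solution. We write $p(\sigma)$ for the probability that the solution produced from $\sigma$ is finite. If $\sigma$ is not viable, $p(\sigma)=0$.

A real is *left-c.e.* if it is the limit of a computable nondecreasing sequence of rationals. Every proof of $\sigma$ is produced with a positive rational probability that can be computed. Summing over proofs gives the following.

**Lemma 2.2.** *The real $p(\sigma)$ is left-c.e., uniformly in $\sigma$. It is positive iff $\sigma$ is inhabited.*

**The two translations.** In [5, Section 5], a negative translation $(\cdot)^{\mathfrak n}$ of LJT and a positive translation $(\cdot)^{\mathfrak p}$ of LJQ into LJP are shown to induce bijections on solutions. These bijections preserve and reflect finiteness. We transport random search along them and put
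$$p_T(\sigma)=p(\sigma^{\mathfrak n}),\qquad p_Q(\sigma)=p(\sigma^{\mathfrak p}).$$
A formula stands for the corresponding sequent with empty context. About the positive translation we need only two facts: it makes every atom positive, and it introduces no $\bot$ into a formula that has none.

On implicational formulas, the negative translation is $a^{\mathfrak n}=a^-$ and $(A\supset B)^{\mathfrak n}={\downarrow}A^{\mathfrak n}\supset B^{\mathfrak n}$. So $p_T$ refers to the familiar search for long normal forms:

1. At $\Gamma\vdash a$, choose uniformly a variable $x:A_1\supset\dots\supset A_k\supset a$ such that all $\Gamma\Rightarrow A_i$ are viable. We call $a$ the *target* of this hypothesis.
2. For each $A_i=B_1\supset\dots\supset B_l\supset b$, continue with $\Gamma,B_1,\dots,B_l\vdash b$, using fresh variables.

Atoms have *order* $0$, and $\mathrm{ord}(A\supset B)=\max(\mathrm{ord}(A)+1,\mathrm{ord}(B))$.

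We use the following standard result; see [6, 8], and [16] for the decision procedure.

**Fact 2.3.** *Consider a Galton–Watson process with finitely many types and finitely supported rational offspring laws. The probabilities that its tree is finite form the least nonnegative solution of $\vec x=F(\vec x)$, where $F$ lists the offspring generating polynomials. They are therefore algebraic. They can be computed to any precision, and their equality with $1$ is decidable.*

**Example 2.4.**

1. Let $\Gamma$ contain one variable of type $a$ and $m\ge1$ variables of type $a\supset a\supset a$. Then $p_T(\Gamma\vdash a)$ is the least root of $s=(1+ms^2)/(m+1)$, which is $1/m$.
2. Let $G=a^+\supset{\uparrow}b^+$. Let $\Gamma$ contain $a^+$, the formula $a^+\supset{\uparrow}{\downarrow}G$, and two copies of $b^+\supset{\uparrow}(a^+\vee a^+)$. Take the goal $a^+$. With $j$ copies of $G$ and no $b^+$ in the context, there are $j+2$ alternatives. So the search ends before $b^+$ appears with probability $\sum_{j\ge0}1/(j+2)!=e-2$. Once $b^+$ is present, each branch eventually closes or splits in two, with probabilities $1/3$ and $2/3$. That process succeeds with probability $1/2$. Hence $p(\Gamma\vdash a^+)=(e-1)/2$.

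## 3 Random proof search in LJP – part I: negative atoms

**Theorem 3.1 (Universality).** *There are finite lists $\Gamma,\Delta$ of implicational formulas of order at most $3$, and an atom $q$, such that*
$$\{\,p_T(\Gamma,\Delta^m\vdash q): m\ge1\,\}=\{\,\alpha\in(0,1]:\alpha\text{ is left-c.e.}\,\}.$$
*From a program for a sequence of rationals $0<\alpha_0\le\alpha_1\le\dots\le1$, one can compute an $m$ that gives the value $\lim_i\alpha_i$.*

We first identify a class of programs that random search executes exactly. We then implement registers in these programs with small error. Finally, we cancel the effect of the errors on the success probability.

### 3.1 Increment programs as sequents

**Definition 3.2.** An *increment program* has finitely many counters, which hold integers $\ge2$, and finitely many labels. Each label carries one of the following instructions:

- increment the counter $x$ and go to $\ell'$;
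- test $\mathsf{rare}(x)$: go to $\ell_1$ with probability $1/x$ (the test *succeeds*), and otherwise to $\ell_2$;
- flip a fair coin and go to $\ell_1$ or $\ell_2$;
- halt.

We require that a halt instruction be reachable from every label in the control-flow graph.

Regard labels as atoms. For each label $\ell$ carrying a $\mathsf{rare}$ test, put $D_\ell=\ell_2\supset\ell$, and let $\Delta$ list these formulas. Let $\Gamma$ contain the following hypotheses for each label $\ell$.

| Instruction at $\ell$ | Hypotheses |
|---|---|
| increment $x$ | $(D_{m_1}\supset\dots\supset D_{m_r}\supset\ell')\supset\ell$, where $m_1,\dots,m_r$ are the labels that test $x$ |
| $\mathsf{rare}(x)$ | $\ell_1\supset\ell$ |
| flip | $\ell_1\supset\ell$ and $\ell_2\supset\ell$ |
| halt | $\ell$ |

All these formulas have order at most $3$.

**Lemma 3.3 (Adequacy).** *For $k\ge2$, the number $p_T(\Gamma,\Delta^{k-1}\vdash q)$ is the halting probability of the program started at label $q$ with all counters equal to $k$.*

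*Proof.* Represent a configuration at label $\ell$ by a sequent with goal $\ell$. Its context consists of $\Gamma$ and, for each label $m$ that tests a counter $x$, of $x-1$ copies of $D_m$.

The hypotheses with target $\ell$ are precisely those made from the instruction at $\ell$. Selecting one of them either closes the proof, in the case of halt, or leads to the sequent representing a successor configuration. Since all counters are at least $2$, every edge of the control-flow graph can be followed in this way. Thus all representing sequents are inhabited, and every hypothesis with the right target is a viable choice.

At a test of $x$ there are $x$ such hypotheses, and one of them represents success. At a flip there are two. The search therefore has the transition probabilities of the program. ∎

### 3.2 Registers

Let $a$ be a counter or a product of counters, and let $b$ be a counter not occurring in $a$. Fixed sequences of $\mathsf{rare}$ tests produce events of probability $a^{-32}$. So we can define the macro
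$$\mathsf{raise}(b;a):\quad\text{repeat “increment }b\text{” until an event of probability }a^{-32}\text{ occurs.}$$
It adds to $b$ a geometric random variable on $\{1,2,\dots\}$ with mean $a^{32}$.

A *register* $r$ has four private counters $x,x',y,y'$. The intention is that $r$ contains $v\in\mathbb N$ when
$$\log x/\log y\approx32^{\,2v-1}.$$
Let $\mathsf{up}(x)$ abbreviate $\mathsf{raise}(x';x);\mathsf{raise}(x;x')$, and define $\mathsf{up}(y)$ likewise. The register operations are implemented as follows.

- $\mathsf{init}(r)$ sets $r$ to zero. It is $\mathsf{raise}(x;x'yy');\ \mathsf{raise}(y;x)$.
- $\mathsf{inc}(r)$ adds one. It is $\mathsf{up}(x)$.
- $\mathsf{dec}(r)$ reports whether $r$ is zero, and subtracts one if it is not. It alternates the tests $\mathsf{rare}(x)$ and $\mathsf{rare}(y)$, beginning with the former, until one succeeds. If $\mathsf{rare}(x)$ succeeds, it executes $\mathsf{up}(x);\mathsf{up}(y)$ and reports *zero*. Otherwise it executes $\mathsf{up}(y)$ and reports *positive*.

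The two reports have probabilities
$$\Pr(\text{zero})=\frac{y}{x+y-1}\in\Big[\frac1x,\frac yx\Big],\qquad \Pr(\text{positive})=\frac{x-1}{x+y-1}\le\frac xy.\tag{1}$$

A *register program* may use $\mathsf{inc}$, $\mathsf{dec}$, flips, halt, and $\mathsf{rare}$ tests on further counters that it never changes. Its *ideal* execution uses true registers, initially zero. Its *real* execution first runs $\mathsf{init}$ on each register and then uses the macros above.

**Lemma 3.4 (Simulation).** *Suppose that a register program has $\rho$ registers, and that all their counters are initially at least $n\ge2$. The real and the ideal execution can be coupled so that they follow the same sequence of instructions, except with probability at most $10\rho/n^2$.*

The proof is in Appendix A.1. The bound does not depend on the length of the execution, or on anything else about the initial counter values.

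A *drain loop* has the form "while $\mathsf{dec}(r)$ reports positive, do $S$", where $S$ does not mention $r$. Drain loops and $\mathsf{inc}$ suffice to clear a register and, with an auxiliary register, to copy one. A bounded loop is obtained by draining a fresh copy of its bound. Hence, ideally executed, they compute every primitive recursive function [11].

**Lemma 3.5 (Termination).** *A program built from $\mathsf{inc}$ by sequencing, random branching and drain loops terminates almost surely under real execution, whatever the counter values are.*

*Proof.* Each macro terminates almost surely. Proceed by induction on the program. Until a drain loop on $r$ exits, the counter $x$ of $r$ does not change. By (1), each iteration exits with probability at least this fixed $1/x$. ∎

### 3.3 A program that compensates for its errors

Fix a standard numbering $M_0,M_1,\dots$ of Turing machines. For $k\ge2$, define a sequence starting at $n_0=k$. If $M_k$ halts on input $(k,n_i)$ after exactly $t_i$ steps, with output $j_i$, put
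$$g(k,n_i+t_i)=j_i,\qquad n_{i+1}=n_i+t_i+1.$$
If it does not halt, the sequence stops. All other values of $g$ are $0$. Evaluating $g(k,n)$ requires at most $n+1$ simulations of at most $n$ steps each, so $g$ is primitive recursive. Put
$$h(k,n)=\begin{cases}0&\text{if }g(k,n)=0,\\2^{-g(k,n)}&\text{otherwise.}\end{cases}$$

We define one increment program $U$. Besides the counters of its registers, it has two counters $\mathit{index}$ and $\mathit{clock}$. It repeats the following *round* until it halts.

1. Initialize all registers.
2. Repeat these operations until an event of probability $\mathit{clock}^{-10}$ occurs: increment $r_0$; increment $r_1$ if $\mathsf{rare}(\mathit{index})$ succeeds; increment $r_2$ if $\mathsf{rare}(\mathit{clock})$ succeeds.
3. Using drain loops, compute integers $k',n'$ nearest to $r_0/r_1$ and $r_0/r_2$, taking $0$ for a zero denominator. Set $r_3:=g(k',n')$. Set $r_4:=1$ if this value is $0$, and $r_4:=0$ otherwise.
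4. Drain $r_3$, flipping a coin in each iteration and incrementing $r_4$ on tails. Then halt if $\mathsf{dec}(r_4)$ reports zero.
5. Increment every counter except $\mathit{index}$.

The halt instruction is reachable from every label in the control-flow graph. Start $U$ with all counters equal to $k\ge2$, and number the rounds $k,k+1,\dots$. At the start of round $n$ we have $\mathit{index}=k$ and $\mathit{clock}=n$, and all register counters are at least $n$. This holds regardless of earlier errors.

Let $s(k,n)$ be the probability that $U$ halts before round $n$.

**Proposition 3.6.** *The reals $s(k,n)$ are computable, uniformly in $2\le k\le n$. There is an integer $C$ such that, for all such $k$ and $n$,*
$$\big|\,s(k,n+1)-s(k,n)-(1-s(k,n))\,h(k,n)\,\big|\le C/n^2.\tag{2}$$

*Proof.* The exit probability of the loop in step 2 is constant within a round. Together with Lemma 3.5, this shows that every round ends almost surely. So the finite executions that either halt before round $n$ or arrive at round $n$ have total probability $1$. Enumerating them approximates $s(k,n)$ from both sides.

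Now consider the ideal execution of round $n$. After step 2, we have $r_0<n^8$ with probability at most $n^{-2}$. Given $r_0$, each of $r_1,r_2$ is a binomial variable $S$ with parameters $r_0$ and $1/c$, where $c=k$ or $c=n$ respectively. If $r_0\ge n^8$, Chebyshev's inequality gives
$$\Pr\Big(\Big|\frac S{r_0}-\frac1c\Big|\ge\frac1{4n^2}\Big)\le\frac{4n^4}{r_0}\le\frac1{n^2}.$$
Outside this event, $S/r_0>1/(2c)$, and therefore $|r_0/S-c|<2c^2/(4n^2)\le1/2$.

Thus $(k',n')=(k,n)$ except with probability at most $3/n^2$. When this equality holds, step 4 halts with probability $h(k,n)$. By Lemma 3.4, given any history leading to round $n$, the real round halts with probability within $(10\rho+3)/n^2$ of $h(k,n)$. Take $C=10\rho+3$. ∎

*Proof of Theorem 3.1.* Take $\Gamma$ and $\Delta$ from $U$, and let $q$ be its initial label. The sequents $\Gamma,\Delta^m\vdash q$ are inhabited, so Lemma 2.2 gives one inclusion.

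Conversely, every left-c.e. $\alpha\in(0,1]$ is the limit of a sequence $(\alpha_i)$ as in the statement. Put
$$u(k,n)=s(k,n)+\frac C{n-1}.$$
The second summand covers all the errors that can still occur. Consider the Turing machine that does the following on input $(k,n)$, for $2\le k\le n$. It computes a rational $\gamma$ with
$$\alpha_n-u(k,n)-1/n\ \le\ \gamma\ \le\ \alpha_n-u(k,n).$$
It outputs $0$ if $\gamma\le0$, and otherwise the least $j\ge1$ with $2^{-j}\le\gamma$. This machine exists by Proposition 3.6. There is no circularity, since $g$ and $U$ were fixed beforehand.

By padding, compute an index $k\ge2$ of this machine with $C/(k-1)\le\alpha_0$. We now omit $k$ from the notation. The sequence $(n_i)$ is infinite. Let $\gamma_i$ be the rational computed on input $(k,n_i)$, and put $\beta_i=h(n_i+t_i)$. Since $\gamma_i\le1$,
$$\tfrac12\max(\gamma_i,0)\le\beta_i\le\max(\gamma_i,0).$$
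The function $h$ vanishes at all other points of $[n_i,n_{i+1})$.

By (2), $u(n+1)\le u(n)+h(n)$. Hence
$$u(n_{i+1})\le u(n_i)+\beta_i\le\max(u(n_i),\alpha).$$
Since $u(n_0)=C/(k-1)\le\alpha$, we have $u(n_i)\le\alpha$ for all $i$. So the halting probability $s_\infty=\lim_n s(n)$ is at most $\alpha$.

Suppose that $\delta=\alpha-s_\infty>0$. Then $\gamma_i\to\delta$, so $\beta_i\ge\delta/4$ for large $i$. Also $1-s(n)\ge\delta$ for all $n$. By (2),
$$s(n+1)-s(n)\ge\delta^2/4-C/n^2$$
for infinitely many $n$. This contradicts the convergence of $s(n)$. Thus $s_\infty=\alpha$, and Lemma 3.3 gives the result with $m=k-1$. ∎

## 4 Random proof search in LJP – part II: positive atoms

Call a sequent of LJP a *forward sequent* if it contains neither a negative atom nor $\bot$. Implication, conjunction, disjunction and the shifts are unrestricted.

**Theorem 4.1 (Computability).** *Given a forward sequent $\sigma$ and a rational $\varepsilon>0$, one can compute a rational within $\varepsilon$ of $p(\sigma)$. It is decidable whether a forward sequent satisfies $p(\sigma)=1$.*

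Fix a viable forward sequent, and let $d$ bound the number of symbols in each of its formulas. Only subformulas of these formulas will be considered.

A *node* is a viable sequent $\Gamma\vdash P$. From the given sequent, the search closes or reaches nodes after boundedly many steps. Its success probability is then a convex combination of products of success probabilities of nodes, with computable positive rational coefficients. It therefore suffices to prove the theorem for nodes.

### 4.1 Three kinds of hypotheses

The *options* at a node are its viable selections. A *move* consists of a selection and the subsequent rule applications up to the next nodes, which are its *children*. It is a *right move* if it begins with right selection, and a *left move* otherwise.

The *outcome* of a move records the conjuncts and disjuncts chosen. We disregard which variables close the axioms $\Gamma\vdash[a^+]$, since this does not affect the children. A move makes at most $d$ binary choices, all before it enters an inversion phase. With $D=2^d$, each possible outcome of an option has conditional probability at least $1/D$, and has at most $D$ children.

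**Lemma 4.2 (Independence of the goal).** *Let $\Gamma\vdash P$ be a node with support $\Sigma$, and let $x:N$ be in $\Gamma$.*

1. *Whether $x$ is an option, and the distribution of its outcomes, depend only on $N$ and $\Sigma$. A possible outcome remains possible at every node with larger support.*
2. *A move selecting $x$ has at least one child $\Gamma,y:L\vdash P$, where $L$ is a proper subformula of $N$.*

*Proof.* We show by induction on $N$ that viability of $\Gamma[N]\vdash P$ depends only on $N$ and $\Sigma$, monotonically in $\Sigma$.

- If $N={\uparrow}Q$, inversion leads to sequents $\Gamma,y:L\vdash P$. These are viable because $\Gamma\vdash P$ is.
- If $N=Q\supset N'$, the condition is that both $\Gamma\vdash[Q]$ and $\Gamma[N']\vdash P$ be viable.
- If $N=N_1\wedge N_2$, the condition is that some $\Gamma[N_i]\vdash P$ be viable.

There is no atomic case. The choices within a move depend only on these conditions and on viability of sequents $\Gamma\vdash[Q]$. This proves (1).

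For (2), the focus on $N$ must end at a subformula ${\uparrow}Q$. As $\bot$ does not occur, the inversion of $Q$ produces at least one child of the stated form. ∎

A left move with several children is *branching*. A left move with a single child is *linear*, and the formula $L$ that it adds is its *product*. A formula of $\Sigma$ is *usable* if its variables are options.

**Definition 4.3.** Relative to $\Sigma$, we classify usable formulas by recursion on their size. A usable formula is

- *fertile* if it has a branching outcome, or a linear outcome whose product is a fertile member of $\Sigma$;
- *volatile* if it is not fertile and has an outcome whose product is volatile or lies outside $\Sigma$;
- *inert* otherwise.

For a node $\nu$, let $f(\nu)$ and $v(\nu)$ count its variables with fertile and with volatile formulas, relative to its own support.

By Lemma 4.2, fertile formulas stay fertile when the support grows. So $f$ never decreases along a branch. The number $v$ does not decrease while the support is constant. Selecting an inert variable only duplicates a formula that is inert or unusable.

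**Lemma 4.4 (Races).** *Let $\nu$ be a node with support $\Sigma$, and let $m\ge1$ be an integer.*

1. *Suppose $f(\nu)\ge m^d$. Follow the search from $\nu$ as long as its moves are linear. Almost surely another kind of move occurs. The first such move is a right move with probability at most $dD/m$.*
2. *Suppose $v(\nu)\ge m^d$. Follow the search as long as it selects non-fertile variables and their products lie in $\Sigma$. Almost surely another kind of move occurs. With probability at most $dD(f(\nu)+1)/m$, the first such move is a right move or selects a fertile variable. Otherwise it is linear and enlarges the support.*

The proof is in Appendix A.2.

### 4.2 Large multiplicities

**Lemma 4.5.** *For rational $0<\varepsilon\le1$, put $M(\varepsilon)=\lceil4dD/\varepsilon\rceil^d$. If $f(\nu)\ge M(\varepsilon)$, then $p(\nu)\le\varepsilon$.*

*Proof.* Put $\eta=\varepsilon/4$. Let $\pi_h$ be the supremum, over such nodes, of the probability of a proof with at most $h$ moves on each branch. By Lemma 4.4(1), a branching move occurs except with probability at most $\eta$. It has at least two children, which again satisfy $f\ge M(\varepsilon)$, and the searches from them are independent. Thus $\pi_0=0$ and $\pi_{h+1}\le\eta+\pi_h^2$. As $\eta\le1/4$, induction gives $\pi_h\le2\eta$ for all $h$. ∎

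Fix an integer $M\ge1$ and a node $\nu$ with support $\Sigma$ and $f(\nu)<M$. An *exit* is a node whose support is strictly larger than $\Sigma$, or which has $f\ge M$. The *local tree* of $\nu$ is obtained by running the search from $\nu$ without expanding exits. Let $q_M(\nu)$ be the probability that this tree is finite.

The *profile* of a node consists of its support, its goal, and the multiplicities of its fertile and volatile formulas. Put $X=(2dD^2M)^d$.

**Lemma 4.6.** *Let $f(\nu)<M$. If $v(\nu)\ge X$, then $q_M(\nu)=1$. In general, $q_M(\nu)$ depends only on the profile of $\nu$. It is computable, and $q_M(\nu)=1$ is decidable, uniformly in $M$ and $\nu$.*

*Proof.* Suppose $v(\nu)\ge X$. By Lemma 4.4(2), almost surely a finite sequence of linear moves either ends in an exit, or is followed by a right move or a fertile selection. The latter happens with probability at most $1/(2D)$ and yields at most $D$ children. Each child is an exit or again has $v\ge X$. Repeat the argument at the children that are not exits. The expected number of nodes left after $j$ repetitions is at most $2^{-j}$. So the local tree is almost surely finite.

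There remain finitely many profiles with support $\Sigma$, $f<M$ and $v<X$. Inert moves preserve the profile, and they leave the other options unchanged. If a node has only inert options, its local tree is infinite.

Otherwise, a non-inert option is eventually selected almost surely. Indeed, after $t$ inert moves the number of options is at most a constant plus $t$, and the harmonic series diverges. The first non-inert option selected is uniform among the non-inert options. Its outcome and the profile determine which children are exits, and also the profiles of the other children.

Now contract the sequences of inert moves, and treat exits and nodes with $v\ge X$ as leaves. Give each profile with only inert options a single child of the same profile. The profiles then form a Galton–Watson process with finitely many types and computable rational offspring laws. Its tree is finite with probability $q_M(\nu)$, so Fact 2.3 applies. ∎

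### 4.3 The algorithms

*Proof of Theorem 4.1.* **Approximation.** Assume $\varepsilon\le1$ and let $M=M(\varepsilon/2)$. Let $p_M(\nu)$ be the probability of producing a proof all of whose nodes have $f<M$. Explore the random solution breadth-first, and stop at the first node with $f\ge M$. Lemma 4.5, applied at that node, gives
$$0\le p(\nu)-p_M(\nu)\le\varepsilon/2.$$

We compute $p_M(\nu)$ to any precision by recursion on the number of subformulas missing from the support. If $f(\nu)\ge M$, it is $0$. Otherwise
$$p_M(\nu)=\sum_{T}\Pr(T)\prod_{\mu\text{ exit of }T}p_M(\mu),$$
where $T$ ranges over the finite local trees of $\nu$.

Each factor $p_M(\mu)$ is either zero or belongs to a node with larger support, so the recursion computes it. Moreover, $\sum_T\Pr(T)=q_M(\nu)$ is computable by Lemma 4.6. We can therefore enumerate finite local trees until the remaining ones are known to have total probability as small as desired. Since the products lie in $[0,1]$, this also bounds the tail of the displayed sum.

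**Almost-sure success.** Let $M=M(1/2)$. Call a node *reachable* if the search from $\nu$ meets it with positive probability. We claim that
$$p(\nu)=1\iff\text{every reachable }\mu\text{ has }f(\mu)<M\text{ and }q_M(\mu)=1.$$
If $p(\nu)=1$, then $p(\mu)=1$ for every reachable $\mu$. This forces $f(\mu)<M$ by Lemma 4.5, and $q_M(\mu)=1$ because $p(\mu)\le q_M(\mu)$. Conversely, under the condition on the right, each local tree is almost surely finite and all its exits have larger support. Induction on the number of missing subformulas gives $p(\mu)=1$ for every reachable $\mu$.

To decide the condition, replace each multiplicity by its minimum with $X$, noting that $X\ge M$. The truncation of a node determines the truncations of its possible children. It also determines whether $f<M$ and, in that case, the value of $q_M$, by Lemma 4.6. There are finitely many truncated nodes. A graph search lists the reachable ones, and we test each of them. ∎

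## 5 Applications to intuitionistic propositional logic

By *minimal logic* we mean the language with $\supset$, $\wedge$ and $\vee$, without $\bot$.

**Theorem 5.1 (Backward chaining).** *The following hold for all intuitionistic formulas, and also for implicational formulas of order at most $4$.*

1. *The values of $p_T$ are exactly the left-c.e. reals in $[0,1]$. In particular, some formula has Chaitin's Martin-Löf random real $\Omega$ [2] as its success probability.*
2. *The problem "$p_T(A)=1$" is $\Pi^0_2$-complete.*
3. *For no fixed $\delta<1/2$ is there an algorithm that approximates $p_T(A)$ within $\delta$.*

*Proof.* Turn the hypotheses in Theorem 3.1 into antecedents. This gives formulas of order at most $4$. Their probabilities are unchanged, because inversion involves no choice. Item 1 follows with Lemma 2.2, since an atom has probability $0$.

The problem in item 2 is in $\Pi^0_2$ by Lemma 2.2. For hardness, let $W$ be a c.e. set, and let $w_i$ count its elements enumerated within $i$ steps. Apply Theorem 3.1 to $\alpha_i=1-2^{-1-w_i}$. The limit is $1$ iff $W$ is infinite, which is a $\Pi^0_2$-complete condition.

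For item 3, choose a rational $0<\varepsilon<1-2\delta$. Given a Turing machine, let $\alpha_i$ be $1$ if it halts within $i$ steps, and $\varepsilon$ otherwise. An approximation of the limit within $\delta$ would decide halting. ∎

**Theorem 5.2 (Forward chaining).** *For sequents $\sigma$ of minimal logic, $p_Q(\sigma)$ is computable uniformly in $\sigma$, and "$p_Q(\sigma)=1$" is decidable.*

*Proof.* The translation $\sigma^{\mathfrak p}$ is a forward sequent, so Theorem 4.1 applies. ∎

**Corollary 5.3 (Negative atoms cannot be translated away).** *No map $F$ from implicational formulas to forward sequents, computable or not, satisfies $p(F(A))=p_T(A)$ for all $A$. No computable such map satisfies $p(F(A))=1\iff p_T(A)=1$ for all $A$.*

*Proof.* Combine Theorem 4.1 with items 1 and 2 of Theorem 5.1, recalling that $\Omega$ is not computable. ∎

## 6 Final remarks

**On the contribution.** Whether propositional proof search can succeed, and whether all its solutions are finite, is decidable for every polarization [5]. We have shown that the probabilistic question between these two separates the polarities. With negative atoms, every value allowed by Lemma 2.2 occurs. All the nonzero values occur among sequents that are, in the terminology of [5], inessential extensions of a single sequent.

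**Discussion.** Theorem 3.1 depends little on the details of the search. Each hypothesis in our encoding has at most one premise, so the order of subgoals is irrelevant. Every hypothesis with the right target leads to an inhabited sequent, so testing viability amounts to comparing two atoms.

Uniformity is not essential either. Suppose that each variable has a positive rational weight $w(H)$ determined by its formula $H$. Replace each hypothesis $H$ of a test or a flip by $c_H$ copies, also where an increment introduces it, with $c_Hw(H)$ independent of $H$. Then Lemma 3.3 holds again.

It is essential that variables are counted. If the search first chooses a usable *formula* uniformly, then supports and goals form a Galton–Watson process with finitely many types. By Fact 2.3, all success probabilities are then algebraic. So our results cannot be seen in descriptions of proof search that keep only one variable of each type, such as the finite grammars of [15].

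**On related work.** Almost-sure termination is $\Pi^0_2$-complete for general probabilistic programs [9]. Soloveichik, Cook, Winfree and Bruck [13] simulate register machines by stochastic reaction networks, using races whose errors are summable. We borrow that idea. Repeating a computation with ever smaller error is used by Cummings, Doty and Soloveichik [4]. Computation by sampling from a population also underlies urn automata [1]. Finkel, Haddad and Ye [7] prove that decisiveness is undecidable for Petri nets with polynomial transition weights.

All these models can consume or overwrite what they store. Proof search cannot, which is why Section 3.2 needs a different representation of registers.

Kobayashi, Dal Lago and Grellois [17] prove that almost-sure termination is undecidable for probabilistic recursion schemes of order two. Their input is a recursive program with explicit random choices, while ours is only a propositional formula. For processes with finitely many types we rely on the classical theory [6, 8]. Example 2.4(2) shows that this theory alone does not cover forward sequents. We know of no earlier classification of the success probabilities of random propositional proof search.

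**On future work.** Theorem 4.1 does not cover positive atoms together with $\bot$. In that case a left move can close a branch, so Lemma 4.2(2) fails, and with it our proof of Lemma 4.5. We do not know whether the success probability is then computable.

For implicational backward chaining with an atomic goal, hypotheses of order at most $1$ leave the context fixed and give algebraic probabilities. Hypotheses of order $3$ give all left-c.e. ones. Order $2$ remains open, as does the complexity of the problems in Theorem 4.1.

## A Appendix with the probabilistic estimates

### A.1 On the simulation of registers in Section 3.2

*Proof of Lemma 3.4.* Use the same random outcomes in both executions for all instructions outside the macros. The executions then agree until some $\mathsf{dec}$ gives a wrong report.

Fix a register with counters $x,x',y,y'$. Its calls $\mathsf{raise}(b;a)$ form two sequences: the *$x$-sequence*, with $b\in\{x,x'\}$, and the *$y$-sequence*, with $b\in\{y,y'\}$. Number each from $0$. In either sequence, write $a_j$ for the value of the source $a$ in call $j$. Then $a_{j+1}$ is the value of the counter raised by call $j$, just after that call.

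Put $t_j=2^jn^2$. Say that call $j$ *errs* if the amount $G$ that it adds lies outside
$$[\,a_j^{32}/t_j,\ a_j^{32}\,t_j\,].$$
A union bound for the lower tail and Markov's inequality for the upper tail show that this has conditional probability at most $2/t_j$. A wrong report also counts as an error. Until the final step of the proof, suppose that no error has yet occurred.

*Growth.* We claim that
$$a_j\ge n^{2^j},\qquad t_j\le a_j^3,\qquad a_{j+1}\ge a_j^{29}.\tag{3}$$
Indeed, $a_0\ge n$. The first inequality implies the second. The second implies the third, because $a_{j+1}\ge G\ge a_j^{32}/t_j$. The third gives the first for $j+1$.

*Accuracy.* Except in call $0$ of the $x$-sequence, the counter being raised starts with a value at most $a_j$. For $j\ge2$, its value is $a_{j-1}$. In the three remaining cases it still holds the initial value of $x'$, $y$ or $y'$. The first call of $\mathsf{init}$ has made $x$ larger than all of these, and by (3) the source in question is at least that value of $x$.

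For all these calls, therefore,
$$a_j^{32}/t_j\le a_{j+1}\le2t_j\,a_j^{32}.$$
With logarithms to base $2$, (3) gives
$$\log(2t_j)\le(j+3)\log n\le(j+3)2^{-j}\log a_j.$$
Hence
$$\log a_{j+1}=32(1+\theta_j)\log a_j,\qquad|\theta_j|\le(j+3)2^{-j}/32.$$
Since $\sum_j(j+3)2^{-j}=8$, we have $\sum_j|\theta_j|\le1/4$ in each sequence. So every product of distinct factors $1+\theta_j$ from one sequence lies in $[3/4,4/3]$.

*Reports.* Suppose that $\mathsf{up}(x)$ has been executed $i$ times and $\mathsf{up}(y)$ has been executed $i'$ times. Between register operations, the ideal content is $v=i-i'$. Let $\xi$ be the value of $x$ after $\mathsf{init}$. Up to factors in $[3/4,4/3]$, we have $\log x=32^{2i}\log\xi$ and $\log y=32^{2i'+1}\log\xi$. Thus
$$\tfrac12\,32^{2v-1}\le\frac{\log x}{\log y}\le2\cdot32^{2v-1}.$$
If $v\ge1$, then $x\ge y^{16}$. If $v=0$, then $x\le y^{1/16}$. In both cases, (1) bounds the probability of a wrong report by $y^{-1/2}$.

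If the latest call of the $y$-sequence has number $j$, then $y\ge t_j^2$ by (3). So the report is wrong with probability at most $1/t_j$. Different executions of $\mathsf{dec}$ on this register have different $j$, since each ends with $\mathsf{up}(y)$.

*Total error.* The first error concerns our register with probability at most
$$\sum_{j\ge0}\frac{2+2+1}{t_j}=\frac{10}{n^2}.$$
Summing over the $\rho$ registers completes the proof. ∎

### A.2 On the races in Section 4.1

*Proof of Lemma 4.4.* We treat both parts together. Divide the moves that end the sequence into *good* and *bad* ones, and choose a set $\mathcal C$ of formulas and a number $W$, as follows.

| Part | $\mathcal C$ | Good moves | Bad moves | $W$ |
|---|---|---|---|---|
| 1 | fertile formulas of $\Sigma$ | branching left moves | right moves | $1$ |
| 2 | volatile formulas of $\Sigma$ | non-fertile selections with product outside $\Sigma$ | right moves and fertile selections | $f(\nu)+1$ |

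In part 2, neither the support nor $f$ changes before the sequence ends. This is because a non-fertile formula has no fertile product in $\Sigma$. So, in both parts, bad moves come from at most $W$ options at each node of the sequence.

Selecting a formula of $\mathcal C$ is never bad. By Definition 4.3, each formula of $\mathcal C$ has an outcome that is good, or that is linear with a smaller product in $\mathcal C$. Designate one such outcome for each formula. By Lemma 4.2, it remains possible throughout the sequence.

Say that *stage $i$* is reached when the context contains $m^i$ variables whose formulas belong to $\mathcal C$ and have size at most $i$. Stage $d$ is reached at the start. Stage $0$ is impossible, since no formula has size $0$.

At stage $i\ge1$, fix $m^i$ such variables. Call a move *progress* if it selects one of them and has the designated outcome. At a node with $n$ options,
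$$\Pr(\text{progress})\ge\frac{m^i}{Dn},\qquad\Pr(\text{bad})\le\frac Wn.$$
A linear move adds one variable, so after $t$ moves $n$ is at most a constant plus $t$. Since the harmonic series diverges, almost surely there is progress or the sequence ends.

At every step, the probability of a bad move is at most $DW/m^i$ times the probability of progress. Summing over the steps up to the next progress or the end of the sequence, a bad move comes first with probability at most $DW/m^i$. Hence a bad move occurs before $m^{i-1}$ progress moves have been made with probability at most $DW/m$.

If that many progress moves are made and the sequence has not ended, their products show that stage $i-1$ is reached. There are at most $d$ stages to pass through. The sequence therefore ends almost surely, and it ends with a bad move with probability at most $dDW/m$. ∎
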